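# The Exact Convergence Exponent of Stochastic Continuation along a Path of Energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic continuation (SC) is simulated annealing (SA) with a time-dependent energy and a time-dependent communication mechanism. The convergence theorem of Robini and Magnin treats the relaxed energies as a vanishing perturbation of the target, and so it only reproduces the exponent $1/D$ of SA. We analyze SC on a finite state space when the landscape keeps changing throughout the run. A run of $N$ steps consists of a slowly growing number of homogeneous stages, whose transition rates, measured in units of $\ln N$, follow a piecewise analytic path. We bound each $N$-step transition probability by $N^{-I+o(1)}$, where $I$ is the least cost of following metastable states along the path. The bound is exact if the holding probabilities are at least $N^{-o(1)}$ and the path satisfies a transversality condition, which excludes only finitely many rescalings. Under the hypotheses of Robini and Magnin, suitable exponential schedules give exactly $1/D$. For other paths the exponent can be zero, or arbitrarily larger than that of SA on every energy along the path.

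**Key words.** optimization, simulated annealing, continuation, Markov chains with rare transitions, large deviations, metastability

**AMS subject classifications.** 60J10, 60F10, 65C05, 90C27

## 1. Introduction

### 1.1. Background

Let $U$ be a nonconstant function on a finite set $E$, with minimum $U_{\min}$ and set of minimizers $E_{\min}$. The performance of a stochastic optimization algorithm $(X_n)$ at horizon $N$ is measured by
$$\mathcal M(N)=\max_{x\in E}\mathrm P(X_N\notin E_{\min}\mid X_0=x).$$
For SA with monotone cooling, the best possible decay is $N^{-1/D+o(1)}$ [2, 4, 17]. Here
$$D=\max_{x\notin E_{\min}}\frac{\delta(x)}{U(x)-U_{\min}}$$
is the *difficulty* of the landscape, and $\delta(x)$ is the height above $U(x)$ of the lowest pass between $x$ and $E_{\min}$. Piecewise-constant exponential schedules attain this rate [6].

At inverse temperature $\beta$, SC moves from $x$ to $y\ne x$ with probability
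$$q_\beta(x,y)\exp\bigl(-\beta(U_\beta(y)-U_\beta(x))^+\bigr).\tag{1.1}$$
Robini and Magnin [15, Theorem 2.2] assume that, as $\beta\to\infty$,

- (i) $U_\beta\to U$;
- (ii) $q_\beta$ tends to a Markov matrix $q^\star$;
- (iii) $q^\star$ is irreducible;
- (iv) $q^\star$ has symmetric support;
- (v) $q^\star$ has a positive diagonal;
- (vi) $-\beta^{-1}\ln q_\beta(x,y)\to\infty$ wherever $q^\star(x,y)=0$.

They prove that SC then has the rate function of SA. It follows that, for each $a<1/D$, some exponential schedules give $\mathcal M(N)\le N^{-a}$ for large $N$; see also [16]. Earlier results on time-dependent energies need logarithmic cooling [9, 12] or a bound on $\beta|U_\beta-U|$ [14].

This conclusion does not depend on the relaxed energies, so it cannot distinguish a good continuation from a bad one. It also concerns a single family $(U_\beta)$. The reconstruction algorithm of [15, section 3] builds its family from the initial and final temperatures. That family changes with $N$, and the energy stays away from $U$ during a fixed fraction of the run.

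Several related questions have been studied. Transforming the energy can lower the difficulty [1, 3]. Tsitsiklis [18] estimated the transition probabilities of nonstationary chains whose rates have fixed orders of magnitude. Landscapes that move on the time scale of their own exit times appear in stochastic resonance, where Freidlin [7] described the typical motion and Herrmann, Imkeller, and Peithmann [11] obtained large deviations for transitions between two wells. We borrow this scaling and the picture of a process that follows metastable states. Recently, He et al. [10] gave nonasymptotic bounds on the error of a reversible chain that tracks a prescribed path of distributions. Our question is different: we want the exact exponent of $\mathcal M(N)$, including when the chain falls out of equilibrium.

### 1.2. Contributions of this paper

#### 1.2.1. The exponent of a continuation

We consider runs made of $\nu$ homogeneous stages, where $\nu\to\infty$ and $\nu=N^{o(1)}$. The transition probabilities near time $tN$ are $N^{-V_t(x,y)+o(1)}$. For SC, this corresponds to inverse temperatures of order $\ln N$.

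For every piecewise analytic path $(V_t)$, Theorem 2.3 gives an explicit $\alpha$ such that $\mathcal M(N)\le N^{-\alpha+o(1)}$. This bound needs no symmetry, no irreducibility, and no closeness to the target energy. Under a weak form of (v) and a generic transversality condition, it is an equality, and the exponent of every $N$-step transition probability is determined.

#### 1.2.2. Comparison with annealing

Under (i)–(vi), the path only rescales one landscape. Our formula then gives $\alpha=1/D$ for every piecewise analytic temperature profile that starts hot enough and ends cold enough (Corollary 3.3). This contains the convergence result of [15]. It also yields the exact limit for which [15, Remark 5] requires further hypotheses.

For a class of paths in which traps persist once they form, Theorem 3.2 expresses $\alpha$ through the barriers of the relaxed energies. In a three-pixel instance of the reconstruction model of [15], with smoothing parameter $\lambda>5$, the best exponent of SA is $1/(\lambda-3)$. SC attains $1/2$ on this instance, while the same continuation run too cold fails with probability tending to one.

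### 1.3. Outline

Section 2 defines the cost of a continuation and states the main theorem. Section 3 specializes it to rates induced by energies, section 4 gives two examples, and section 5 concludes. The longer proofs are in the appendices.

## 2. Optimization along a continuation path

We write $L=|E|$ and use the conventions $\ln0=-\infty$ and $\min\emptyset=+\infty$.

### 2.1. Foundations: Forests and stable states

A *rate function* $V$ assigns a value in $[0,+\infty]$ to each ordered pair of distinct states. Rate functions form a compact space for the distance $\max_{x\neq y}|\mathrm e^{-V(x,y)}-\mathrm e^{-V'(x,y)}|$.

We use the graphs of Freidlin and Wentzell [8]. A *forest* $\varphi$ is an acyclic set of arrows on $E$, with at most one arrow leaving each state. Its *roots* are the states with no outgoing arrow, and $|\varphi|$ is their number. Following the arrows from $x$ leads to a root $\mathrm{root}_\varphi(x)$. Let $V(\varphi)$ be the sum of $V$ over the arrows of $\varphi$. For $\gamma>0$, set
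$$r^V_\gamma(x,y)=\min_{\varphi:\ \mathrm{root}_\varphi(x)=y}\bigl(V(\varphi)+\gamma|\varphi|\bigr)-\min_\varphi\bigl(V(\varphi)+\gamma|\varphi|\bigr).\tag{2.1}$$
The second minimum is at most $\gamma L$. Hence $r_\gamma^V(x,y)\in[0,+\infty]$ is continuous in $(V,\gamma)$. We write $r=r_1^V$ and use the following terms.

- A forest is *optimal* if it minimizes $V(\varphi)+|\varphi|$.
- A state $z$ is *stable* if it is a root of an optimal forest, that is, if $r(z,z)=0$.
- A stable state $z$ is *firm* if $r(z,y)=0$ implies $r(y,z)=0$.
- $V$ is *critical* if two optimal forests have different numbers of roots.

**Lemma 2.1.** *For all $x,y,z$, we have $r(y,y)\le r(x,y)\le r(x,z)+r(z,y)$. If an optimal forest has the fewest roots among optimal forests, then its roots are firm. In particular, every stable state is firm when $V$ is not critical.*

*Proof.* See Appendix A. ∎

The next lemma describes a single stage. Estimates of this kind are classical [4, 18]. We include a proof because we need a version that tolerates errors $N^{o(1)}$ and whose first part covers critical rate functions.

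**Lemma 2.2.** *Along a sequence $N\to\infty$, let $Q_N$ be Markov matrices such that $-\ln Q_N/\ln N\to V$ off the diagonal. Let $T=N^{1+o(1)}$ be an integer.*

(a) *For all $x,y$, $\ \liminf -\ln Q_N^{T}(x,y)/\ln N\ge r(x,y)$.*

(b) *Suppose that $V$ is not critical, that $\min_uQ_N(u,u)\ge N^{-o(1)}$, and that $x$ or $y$ is stable. Then $-\ln Q_N^{T}(x,y)/\ln N\to r(x,y)$.*

*Proof.* See Appendix B. ∎

### 2.2. Cost of a continuation

Let $(V_t)_{t\in[0,1]}$ be a path of rate functions. Write $r_t=r_1^{V_t}$, and let $S_t$ be the set of stable states of $V_t$.

A *track* from $x$ to $y$ consists of times $0=t_0\le t_1\le\dots\le t_m=1$ and states $z_0=x,z_1,\dots,z_m,z_{m+1}=y$ such that
$$z_i\in S_t\qquad\text{for all }t\in[t_{i-1},t_i],\ 1\le i\le m.$$
The track waits at $z_i$ until time $t_i$ and then jumps to $z_{i+1}$. Waiting is free, but it is allowed only at stable states. The *cost* of the track is $\sum_{i=0}^m r_{t_i}(z_i,z_{i+1})$. We define
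$$I(x,y)=\inf\{\text{costs of tracks from $x$ to $y$}\},\qquad \alpha=\min_{x\in E,\ y\notin E_{\min}}I(x,y).\tag{2.2}$$

### 2.3. Convergence of stochastic continuation

For each horizon $N$, divide the run into $\nu=\nu(N)$ stages, step $n$ belonging to stage $\lceil\nu n/N\rceil$. Let $(X_n)_{0\le n\le N}$ be a Markov chain that uses a transition matrix $Q_{N,k}$ throughout stage $k$.

**Theorem 2.3.** *Assume the following.*

- (A1) *The path $(V_t)$ is continuous. There are times $0=\tau_0<\dots<\tau_p=1$ such that the set of optimal forests is constant on each interval $(\tau_{j-1},\tau_j)$.*
- (A2) *We have $\nu\to\infty$ and $\ln\nu=o(\ln N)$. The distance between the rate functions $-\ln Q_{N,k}/\ln N$ and $V_{k/\nu}$ tends to zero uniformly in $k$.*

*Then, for all $x,y\in E$,*
$$\liminf_{N\to\infty}\frac{-\ln\mathrm P(X_N=y\mid X_0=x)}{\ln N}\ge I(x,y),\qquad \liminf_{N\to\infty}\frac{-\ln\mathcal M(N)}{\ln N}\ge\alpha.\tag{2.3}$$
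*Assume also the following.*

- (A3) *We have $\min_{k,u}Q_{N,k}(u,u)\ge N^{-o(1)}$.*
- (A4) *$V_t$ is critical at only finitely many times, none of which is $0$ or $1$. For each such time $\tau$, on at least one side of $\tau$, the nearby optimal forests have the smallest number of roots that occurs among the optimal forests of $V_\tau$.*

*Then*
$$\lim_{N\to\infty}\frac{-\ln\mathrm P(X_N=y\mid X_0=x)}{\ln N}=I(x,y),\qquad \lim_{N\to\infty}\frac{-\ln\mathcal M(N)}{\ln N}=\alpha.\tag{2.4}$$

*Proof.* See Appendix C. ∎

Call a continuous function on $[0,1]$ *piecewise analytic* if $[0,1]$ is a finite union of closed intervals, on each of which the function agrees with one that is analytic in a neighborhood of that interval.

**Proposition 2.4.** *Suppose that each map $t\mapsto V_t(x,y)$ is either identically $+\infty$ or finite and piecewise analytic. Then $(cV_t)$ satisfies* (A1) *for every $c>0$, and it satisfies* (A4) *for all but finitely many $c>0$.*

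*Proof.* See Appendix D. ∎

*Remark 1.* Suppose that stage $k$ uses (1.1) with inverse temperature $(b(k/\nu)+o(1))\ln N$ and energy $U_{k/\nu}+o(1)$, where $b>0$ and $U_t$ are continuous in $t$. Suppose that the probabilities of proposed moves are $N^{-o(1)}$ on the edges of a graph and smaller than every power of $N$ elsewhere. If these estimates are uniform in $k$, the limit path is
$$V_t(x,y)=b(t)\bigl(U_t(y)-U_t(x)\bigr)^+\tag{2.5}$$
on the edges, and $+\infty$ elsewhere. The factor $c$ in Proposition 2.4 then rescales the temperature. Proposals of order $N^{-c_t(x,y)}$ are also allowed; they add $c_t(x,y)$ to (2.5).

*Remark 2.* The algorithm of [15, section 3], with its Lorentzian potentials, has this form when $\beta_{\min}=b_0\ln N$, $\beta_{\max}=b_1\ln N$, and the smoothing width is $o(N)$. In that case $b(t)=b_0(b_1/b_0)^t$, and the scale parameter of the potential tends to
$$\Delta(t)=\Delta_{\sup}\frac{b_1-b(t)}{b_1-b_0}.\tag{2.6}$$
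The limit path is piecewise analytic.

*Remark 3.* Some condition like (A4) is needed for (2.4). Take two states, let the second be absorbing, and leave the first with probability either $1/N$ or $(\ln N)^2/N$. Both chains have the same constant, critical path. The probability of remaining in the first state tends to $\mathrm e^{-1}$ for one chain and is smaller than every power of $N$ for the other.

## 3. Application to rates induced by energies

### 3.1. A formula in terms of barriers

A rate function $V$ is *induced* by $F:E\to\mathbb R$ if $F(x)+V(x,y)$ is symmetric in $x$ and $y$. We call this quantity the *weight* of the edge $\{x,y\}$. In this section the edges of finite weight are assumed to connect $E$, and $F$ is normalized by $\min F=0$.

For $x\ne y$, let $H(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest edge weight. Let $G=\{F=0\}$, and for $y\notin G$ put
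$$H(G,y)=\min_{g\in G}H(g,y),\qquad \kappa(y)=\max\{F(y),\,H(G,y)-1\}.$$
On a connected symmetric graph, (2.5) is induced by $F_t=b(t)(U_t-\min U_t)$, and $H_t$ is the usual height of the lowest pass for $F_t$.

**Lemma 3.1.** *Let $V$ be induced by $F$, and let $S$ be its set of stable states.*

(a) *A state $y$ is stable if and only if no state $z$ satisfies both $F(z)<F(y)$ and $H(y,z)<F(y)+1$.*

(b) *For $x\ne y$, $\ r(x,y)\ge\max\{F(y),H(x,y)-1\}-F(x)$.*

(c) *If $S\setminus G\subset B\subset E\setminus G$, then $\min_{g\in G,\,y\in B}r(g,y)=\min_{y\in B}\kappa(y)$.*

*Proof.* See Appendix D. ∎

**Theorem 3.2.** *Assume* (A1), *and let each $V_t$ be induced by $F_t$. Suppose that, for some $\bar t$, we have $S_{\bar t}=E_{\min}$ and $\{F_t=0\}=E_{\min}$ for all $t\ge\bar t$. Put $B_t=S_t\setminus E_{\min}$ for $t<1$, and $B_1=E\setminus E_{\min}$. Then*
$$\alpha\ \ge\ \inf_{\bar t\le t\le1}\ \min_{y\in B_t}\kappa_t(y).\tag{3.1}$$
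*Equality holds if both of the following conditions are met.*

(a) *$E_{\min}$ is a single state, or $F_t$ vanishes on $E_{\min}$ for all $t\in[0,1]$.*

(b) *For every $t\ge\bar t$, each state of $S_t\setminus E_{\min}$ starts a track on $[t,1]$ that has zero cost and ends outside $E_{\min}$.*

*Condition* (b) *holds in particular if $S_t$ is nondecreasing on $[\bar t,1]$.*

*Proof.* At time $\bar t$, every track waits at a state of $E_{\min}$. If the track ends outside $E_{\min}$, its next jump out of this set occurs at a time $t\ge\bar t$ and lands in $B_t$. Lemma 3.1(c) gives (3.1).

Conversely, fix $t\ge\bar t$ and $y\in B_t$. Lemma 3.1(c) provides $g\in E_{\min}$ and $y'\in B_t$ with $r_t(g,y')\le\kappa_t(y)$. We first reach $g$ by time $\bar t$ at no cost. If $g$ minimizes every $F_s$, it is always stable, and we start there. If $E_{\min}=\{g\}$, we start anywhere. At each $\tau_{j-1}$ we jump to the root of the current state in a forest that is optimal on $(\tau_{j-1},\tau_j)$, and hence at $\tau_{j-1}$. These jumps are free, and at time $\bar t$ the track is in $S_{\bar t}=\{g\}$.

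Now wait at $g$ until time $t$ and jump to $y'$. If $t<1$, finish by (b). The total cost is at most $\kappa_t(y)$. ∎

To interpret (3.1) for the rates (2.5), suppose that $y$ becomes stable at a time $t$ when its depth satisfies $b(t)\delta_t(y)=1$. Then
$$\kappa_t(y)=\frac{U_t(y)-\min U_t}{\delta_t(y)}.$$
This is the ratio that defines $1/D$, evaluated on the relaxed energy at the moment when the trap freezes.

### 3.2. The case of a single convergent family

**Corollary 3.3.** *Assume* (i)–(iv), (vi), *and $D>0$. Let $b>0$ be piecewise analytic, not necessarily monotone, with*
$$b(0)\max_{x\notin E_{\min}}\delta(x)<1,\qquad b(1)\min_{x\notin E_{\min}}\bigl(U(x)-U_{\min}\bigr)\ge\frac1D.$$
*Let $\nu\to\infty$ with $\ln\nu=o(\ln N)$, and run stage $k$ at $\beta=(b(k/\nu)+o(1))\ln N$, uniformly in $k$. Then $\alpha=1/D$, so that $\mathcal M(N)\le N^{-1/D+o(1)}$. If* (v) *and* (A4) *also hold, then*
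$$\lim_{N\to\infty}\frac{-\ln\mathcal M(N)}{\ln N}=\frac1D.$$
*For strictly increasing $b$, and in particular for exponential cooling,* (A4) *holds whenever $b(0)$ and $b(1)$ avoid a finite set determined by the landscape.*

*Proof.* Take $U_{\min}=0$. Conditions (A1) and (A2) hold with $V_t=b(t)V$, where $V(x,y)=(U(y)-U(x))^+$ on the support of $q^\star$ and $V=+\infty$ elsewhere. Condition (v) implies (A3).

By Lemma 3.1(a), a stable state $y\notin E_{\min}$ satisfies $b(t)\delta(y)\ge1$. Hence $S_0=E_{\min}$, and for every such state
$$\kappa_t(y)\ge b(t)U(y)\ge U(y)/\delta(y)\ge1/D.$$
Also $\kappa_1(y)\ge b(1)U(y)\ge1/D$ for all $y\notin E_{\min}$. Thus (3.1) gives $\alpha\ge1/D$.

Now let $y$ attain the maximum defining $D$. No lower state can be reached from $y$ by a path that stays strictly below $U(y)+\delta(y)$, since such a state would lie outside $E_{\min}$ and have a larger ratio. So $y$ is stable exactly when $b(t)\delta(y)\ge1$. This inequality fails at $t=0$ and holds at $t=1$.

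Let $t$ be the last time at which $b(t)\delta(y)=1$. Then $\kappa_t(y)=1/D$, and Lemma 3.1(c) gives $g\in E_{\min}$ and $y'\in S_t\setminus E_{\min}$ with $r_t(g,y')\le1/D$. Since $b\ge b(t)$ on $[t,1]$, the state $y'$ remains stable. The track that waits at $g$, jumps to $y'$ at time $t$, and stays there shows that $\alpha\le1/D$.

Finally, two forests of finite cost with different numbers of roots tie for at most one value of $b$. So $bV$ is critical for only finitely many values $b^*$. The identity
$$bV(\varphi)+|\varphi|=\frac b{b^*}\bigl(b^*V(\varphi)+|\varphi|\bigr)+\Bigl(1-\frac b{b^*}\Bigr)|\varphi|$$
shows that the optimal forests with the fewest roots are selected just below $b^*$. This proves the last assertion. ∎

## 4. Examples

### 4.1. Piecewise-constant denoising

Let $E=\{0,1\}^3$. The proposal flips one of the three pixels or does nothing, each with probability $1/4$. For $\lambda>5$, consider
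$$U(x)=\|x-d\|^2+\lambda\bigl(\mathbb 1_{\{x_1\ne x_2\}}+\mathbb 1_{\{x_2\ne x_3\}}\bigr),\qquad d=(-2,\tfrac32,\tfrac32).$$
The Lorentzian relaxation of [15] replaces $\lambda$ by $\sigma=\lambda/(1+\Delta^2)$. Up to a common constant, the relaxed energies are as follows.

| 000 | 001 | 011 | 111 | 010 | 100 | 110 | 101 |
|---|---|---|---|---|---|---|---|
| $0$ | $\sigma-2$ | $\sigma-4$ | $1$ | $2\sigma-2$ | $\sigma+5$ | $\sigma+3$ | $2\sigma+3$ |

There are at most two wells. The first exists for $\sigma\ge2$, and its bottom $000$ is the minimizer of $U$. The second has bottom $011$ for $\sigma\le5$ and bottom $111$ for $\sigma\ge5$. The pass between them has height $\sigma-2$. The depth $\delta(\sigma)$ of the shallower well is therefore $(\sigma-2)^+$ for $\sigma\le4$, it is $2$ on $[4,5]$, and it is $\sigma-3$ for $\sigma\ge5$. For the target energy, $D=\lambda-3$.

Let $b$ be strictly increasing and $\sigma$ nondecreasing, both piecewise analytic, with $\sigma(1)=\lambda$. Suppose that $b(t)\delta(\sigma(t))=1$ at some $t^*\in(0,1)$, and put $\sigma^*=\sigma(t^*)$. Optimal forests have one root before $t^*$ and one root in each well afterwards, so (A4) holds.

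*Case $\sigma^*>4$.* Apply Theorem 3.2 with $\bar t$ slightly smaller than $t^*$. Condition (b) holds because the jump from $011$ to $111$ at $\sigma=5$ is free. After $t^*$, the bottom of the second well has $\kappa_t=b(t)(\sigma(t)-2)-1$, which increases with $t$. No state has a smaller value of $\kappa_1$ than this bottom. Hence
$$\lim_{N\to\infty}\frac{-\ln\mathcal M(N)}{\ln N}=\begin{cases}(\sigma^*-4)/2&\text{if }4<\sigma^*\le5,\\ 1/(\sigma^*-3)&\text{if }5\le\sigma^*\le\lambda.\end{cases}$$

*Case $\sigma^*<4$.* Only $011$ is stable before $t^*$. By Lemma 3.1(b), any later jump from the bottom of the second well to $000$ costs at least $2b(t^*)-1>0$. Thus $I(x,000)>0$ for all $x$, and $\mathcal M(N)\to1$.

The best choice is $\sigma^*=5$. It gives the exponent $1/2$, against $1/(\lambda-3)$ for optimally cooled SA. With exponential cooling and (2.6), it is obtained by taking $\Delta_{\sup}$ large enough that $\sigma(0)<5$ and then rescaling $b$, which leaves (2.6) unchanged. Deterministic tracking of the local minimum goes from $011$ to $111$ and fails.

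### 4.2. Outperforming annealing on every relaxed energy

Fix $0<\varepsilon<A$, and take the path graph $y_1-m_1-g-m_2-y_2$. With $\delta_1=1$ and $0<\delta_2<1/(A+1)$, set
$$U_t(g)=0,\qquad U_t(y_i)=\delta_ie_i(t),\qquad U_t(m_i)=\delta_i(1+e_i(t)).$$
Start from $(b,e_1,e_2)=(\frac12,A,\varepsilon)$ and make the following linear changes, one after the other:
$$b\to A+1,\quad e_1\to\varepsilon,\quad e_2\to A,\quad b\to(A+1)/\delta_2,\quad e_2\to\varepsilon.$$
Since $\min(e_1,e_2)=\varepsilon$ throughout, the best exponent of SA is $\varepsilon$ on every $U_t$.

The state $y_i$ is stable once $b\delta_i\ge1$. From then on, $\kappa_t(y_i)=b\delta_i(1+e_i)-1\ge A$, with equality at the moment of freezing. Also $\kappa_1(m_i)>A$. Theorem 3.2 gives $\alpha=A$, and hence $\mathcal M(N)\le N^{-A+o(1)}$. Each trap is frozen while it lies high relative to its depth, although no single energy on the path has this property for both traps.

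## 5. Conclusion

Under (A1)–(A4), the convergence exponent of SC is the least cost of a track that ends outside the set of global minima. For a single convergent family and a suitable temperature range, this cost is $1/D$. When the relaxation persists during the run, the cost depends on the path, and it measures both the gain from a good continuation and the loss from a badly timed one.

The results are asymptotic for a fixed finite state space, and they concern $N^{o(1)}$ homogeneous stages. We have not determined the best temperature profile for a general continuation.

## Appendix A. Resolvents and proof of Lemma 2.1

For a Markov matrix $Q$ and $\theta>0$, let
$$R_\theta=\theta\bigl((1+\theta)\mathrm{Id}-Q\bigr)^{-1}=\sum_{j\ge0}\theta(1+\theta)^{-j-1}Q^j.$$
Write $Q(\varphi)$ for the product of $Q$ over the arrows of $\varphi$. The matrix-forest theorem [5] (see also [8, Chapter 6]) states that
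$$R_\theta(x,y)=\frac{\sum_{\varphi:\ \mathrm{root}_\varphi(x)=y}\theta^{|\varphi|}Q(\varphi)}{\sum_\varphi\theta^{|\varphi|}Q(\varphi)}.\tag{A.1}$$
Each sum is within a factor $L^L$ of its largest term. So if $-\ln Q_N/\ln N\to V$ off the diagonal and $\theta=N^{-\gamma+o(1)}$, then
$$-\ln R_\theta(x,y)/\ln N\to r^V_\gamma(x,y).\tag{A.2}$$

Let $\zeta_z$ be the hitting time of $z$ and $\zeta_z^+$ the first return time. The strong Markov property gives $R_\theta(x,y)\ge\mathrm E_x[(1+\theta)^{-\zeta_z}]R_\theta(z,y)$, with equality when $y=z$. Consequently,
$$R_\theta(x,z)\le R_\theta(z,z),\qquad R_\theta(x,y)\ge R_\theta(x,z)R_\theta(z,y).\tag{A.3}$$
Summing over successive returns gives
$$R_\theta(z,z)=\Bigl(\mathrm E_z\sum_{0\le j<\zeta_z^+}(1+\theta)^{-j}\Bigr)^{-1},\tag{A.4}$$
which is nondecreasing in $\theta$.

We now prove Lemma 2.1. The inequality $r(y,y)\le r(x,y)$ is immediate from (2.1). For the rest, take $Q_N=L^{-1}N^{-V}$ off the diagonal. Then (A.2) and (A.3) give the triangle inequality.

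By (A.1), $R_{N^{-\gamma}}$ converges to a Markov matrix $P_\gamma$. This matrix depends only on the set of minimizers of $V(\varphi)+\gamma|\varphi|$, and $P_\gamma(x,y)>0$ exactly when $r^V_\gamma(x,y)=0$. The resolvent identity
$$(\theta'-\theta)R_\theta R_{\theta'}=\theta'R_\theta-\theta R_{\theta'}$$
gives $P_\gamma P_{\gamma'}=P_\gamma$ for $\gamma>\gamma'$.

For all $\gamma>1$ close to $1$, the minimizers are the optimal forests with the fewest roots. For these $\gamma$, the matrix $P_\gamma$ is therefore a fixed matrix $P$, with $P^2=P$ and $PP_1=P$.

Let $z$ be a root of such a forest, and suppose that $r(z,y)=0$. The row $P(z,\cdot)$ is an invariant law of $P$ that charges $z$, so $z$ is recurrent for $P$. Moreover, $P(z,y)\ge P(z,z)P_1(z,y)>0$. Hence $y$ leads back to $z$, and $P^2=P$ gives $P(y,z)>0$. Some optimal forest thus has $\mathrm{root}_\varphi(y)=z$, which means that $r(y,z)=0$. ∎

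## Appendix B. Proof of Lemma 2.2

Write $Q=Q_N$. Inequalities between matrices are entrywise.

*Part* (a). We use the recurrence argument familiar from Turán's power-sum method [19]. The eigenvalues of $Q^h$ have modulus at most one, so the coefficients of its characteristic polynomial have modulus at most $2^L$. For $1\le h\le T/L$, the Cayley–Hamilton theorem gives
$$Q^T=Q^{T-Lh}(Q^h)^L\le2^L\sum_{i=1}^LQ^{T-ih}.$$
Summing over $h$, we obtain
$$\lfloor T/L\rfloor\,Q^T\le2^LL\sum_{j<T}Q^j\le2^LL\,\mathrm e\,T\,R_{1/T}.$$
Part (a) now follows from (A.2).

*Part* (b). We may assume that $r(x,y)<\infty$. Let $z\in\{x,y\}$ be stable, and choose $w$ with $R_{1/T}(z,w)\ge1/L$. By splitting the sequence into finitely many subsequences, we may take $w$ independent of $N$. Then $r(z,w)=0$ by (A.2), and $r(w,z)=0$ because $z$ is firm. Hence
$$r(x,w)+r(w,y)\le r(x,y).\tag{B.1}$$

We first bound $u_j=Q^j(w,w)$ from below for every $j\le T$. By the strong Markov property, the sum of $u_j$ over any $m$ consecutive integers is at most $\sum_{j<m}u_j$. Together with (A.3), (A.4), and $(1+1/m)^m\ge2$, this gives, for $1\le m\le T$,
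$$\frac1L\le R_{1/T}(w,w)\le R_{1/m}(w,w)\le\frac2m\sum_{j<m}u_j.$$
So at least $m/(4L)$ of the integers $0\le j<m$ satisfy $u_j\ge1/(4L)$.

Put $a_N=\min\{Q(w,w),1/(4L)\}$, and let $\mathcal A$ consist of the integers $j\ge0$ with $u_j\ge a_N$ and of all integers larger than $T$. Then $0,1\in\mathcal A$, and for $1\le m\le T$,
$$|\mathcal A\cap[1,m]|\ge\max\Bigl\{1,\frac m{4L}-1\Bigr\}\ge\frac m{8L}.$$
The lower bound $m/(8L)$ persists for $m>T$. Thus the Schnirelmann density $\inf_m|\mathcal A\cap[1,m]|/m$ is at least $1/(8L)$.

Mann's theorem [13] states that if two sets of nonnegative integers contain $0$ and have Schnirelmann densities $d$ and $d'$, then their sumset has density at least $\min\{1,d+d'\}$. Every $j\le T$ is therefore a sum of $8L$ elements of $\mathcal A$, each necessarily at most $T$. Since $u_{i+j}\ge u_iu_j$, we conclude that $u_j\ge a_N^{8L}=N^{-o(1)}$ for all $j\le T$.

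It follows that, for all $i,j\le T/2$,
$$Q^T(x,y)\ge a_N^{8L}\,Q^i(x,w)\,Q^j(w,y).$$
Sum over $i$ and $j$ against the weights defining $R_\theta$, with $\theta=(\ln N)^2/T$. The weights beyond $T/2$ have total mass $\varepsilon_N\le(1+\theta)^{-T/2}$, which is smaller than every power of $N$. Therefore
$$Q^T(x,y)\ge a_N^{8L}\bigl(R_\theta(x,w)-\varepsilon_N\bigr)^+\bigl(R_\theta(w,y)-\varepsilon_N\bigr)^+.$$
By (A.2) and (B.1), the right side is at least $N^{-r(x,y)-o(1)}$. With part (a), this proves (b). ∎

## Appendix C. Proof of Theorem 2.3

Let $Y_0=x$, and let $Y_k$ be the state at the end of stage $k$. Then $(Y_k)$ is a Markov chain, and $Y_\nu=X_N$. Every stage has length $N^{1+o(1)}$, so Lemma 2.2 applies with limit $V_t$ along any sequence on which $k/\nu\to t$.

Part (a) of that lemma and the triangle inequality show that, if $k/\nu\to t$ and $k'-k\ge1$ stays bounded, then
$$\liminf\frac{-\ln\mathrm P(Y_{k'}=u'\mid Y_k=u)}{\ln N}\ge r_t(u,u').\tag{C.1}$$
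Bounds that are uniform in $k$ follow by extracting subsequences on which $k/\nu$ converges. It suffices to prove the assertions about $I(x,y)$, since those about $\mathcal M(N)$ follow by summing over $y$ and maximizing over $x$.

### C.1. Proof of (2.3)

Suppose that $\mathrm P(Y_\nu=y)\ge N^{-a}$ for infinitely many $N$, where $a<\infty$. We construct a track from $x$ to $y$ of cost at most $a$.

Let $S^j$ be the set of stable states on $(\tau_{j-1},\tau_j)$. By continuity, these states are also stable at $\tau_{j-1}$ and $\tau_j$. Fix a small $\eta>0$ and put $J_j=[\tau_{j-1}+\eta,\tau_j-\eta]$.

*Step 1: stable states are visited frequently.* By compactness, there is $\rho>0$ such that $r_t(z,z)\ge\rho$ whenever $t\in J_j$ and $z\notin S^j$. Choose an integer $n>a/\rho$, and let $\ell=nL+1$.

Any sequence of $\ell$ states outside $S^j$ contains $n$ loops that share no transition. For $t\in J_j$, each loop has $r_t$-cost at least $\rho$, by the triangle inequality.

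Call an index $k$ *unmarked* if $k/\nu\in J_j$ and $Y_k\notin S^j$ for some $j$, and *marked* otherwise. In particular, $0$ and $\nu$ are marked. By (C.1) and a union bound, the probability that some $\ell$ consecutive indices are all unmarked is at most $N^{-n\rho+o(1)}=o(N^{-a})$. We discard this event. Consecutive marked indices then differ by at most $\ell$.

*Step 2: loop erasure.* Cut the sequence of marked indices at its first and last elements in each $\nu J_j$. This produces $2p+1$ segments, with neighboring segments sharing an endpoint. There are $p$ *inner* segments, and the states of the $j$th one lie in $S^j$. In each remaining *outer* segment, the times $k/\nu$ are within $\eta+o(1)$ of one of the $\tau_j$.

In each segment, go to the last occurrence of the initial state, keep the transition to the next marked index, and repeat from the new state. Stop at the end of the segment. At most $L-1$ transitions are kept per segment. Together they form a chain $x=u_0,u_1,\dots,u_h=y$ with $h\le(2p+1)L$.

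Record these states, the indices $k_i<k_i'$ of each kept transition, and the segment containing it. Note that $k_i'\le k_{i+1}$ and $k_i'-k_i\le\ell$. There are $N^{o(1)}$ possible records. By the Markov property, a given record has probability at most
$$\prod_{i=1}^h\mathrm P(Y_{k_i'}=u_i\mid Y_{k_i}=u_{i-1}).$$
For some record, this product is therefore at least $N^{-a-o(1)}$.

Pass to a subsequence on which $h$, the states, and the segment labels are fixed, and $k_i/\nu\to s_i$. By (C.1),
$$\sum_{i=1}^hr_{s_i}(u_{i-1},u_i)\le a,\qquad s_1\le\dots\le s_h.\tag{C.2}$$

*Step 3: shrinking the outer segments.* The bound on $h$ does not depend on $\eta$. Let $\eta\to0$ along a sequence on which $h$, the states, and the labels are fixed and the times converge. By continuity, (C.2) holds in the limit.

The transitions of the $j$th inner segment now join states of $S^j$ at times in $[\tau_{j-1},\tau_j]$. Those of an outer segment all occur at a single time $\tau_j$. Replace each outer segment by one jump between its end states. By the triangle inequality, this does not increase the cost. If the segment kept no transition, its two ends are the same state, which is stable at $\tau_j$, and the jump is free. The result is a track of cost at most $a$, which proves (2.3).

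### C.2. Proof of (2.4)

Take a track from $x$ to $y$ of finite cost. Insert a free jump $z\to z$ at each $\tau_j$, and merge simultaneous jumps by the triangle inequality. We may thus assume that $0=t_0<\dots<t_m=1$ and that these times include all the $\tau_j$. On each $(t_{i-1},t_i)$, the optimal forests are then constant, and $V_t$ is not critical by (A4).

*Step 1: a firm state at each jump.* For each $i$, we choose $w_i\in\{z_i,z_{i+1}\}$ that is firm for $V_{t_i}$. If $V_{t_i}$ is not critical, any stable one of the two will do; we take $w_0=z_1$ and $w_m=z_m$.

If $V_{t_i}$ is critical, take the state at which the track waits on the side provided by (A4). It is a root of a forest that is optimal on that side. By continuity this forest is optimal at $t_i$, where it has the fewest roots. Lemma 2.1 shows that the state is firm.

Define
$$C_i=\{u:r_{t_i}(w_i,u)=0\}\quad(0\le i\le m),\qquad K_i=\{u:r_t(z_i,u)=0\}\quad(1\le i\le m),$$
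where $t$ is any point of $(t_{i-1},t_i)$. The set $K_i$ does not depend on this point.

By Lemma 2.1, each $u\in C_i$ is stable at $t_i$ and satisfies $r_{t_i}(u,w_i)=0$. Likewise, each $u\in K_i$ is stable on $(t_{i-1},t_i)$ and satisfies $r_t(u,z_i)=0$ there. By the triangle inequality, every jump out of $C_i$ at time $t_i$ has positive cost. So does every jump out of $K_i$ during $(t_{i-1},t_i)$.

*Step 2: realizing the track.* For small $\eta>0$, put $t_i^-=\max\{0,t_i-\eta\}$ and $t_i^+=\min\{1,t_i+\eta\}$. None of these times is critical. Choose stages $k_i^\pm$ with $k_i^\pm/\nu\to t_i^\pm$, $k_0^-=1$, and $k_m^+=\nu$. Consider the event that, for every $i$,

1. stage $k_i^-$ ends at $w_i$;
2. the stages strictly between $k_i^-$ and $k_i^+$ end in $C_i$;
3. stage $k_i^+$ ends at $z_{i+1}$;
4. if $i<m$, the stages strictly between $k_i^+$ and $k_{i+1}^-$ end in $K_{i+1}$.

On this event, $Y_\nu=y$.

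For $\eta$ small enough, the costs of leaving $C_i$ on $[t_i^-,t_i^+]$, and of leaving $K_{i+1}$ on $[t_i^+,t_{i+1}^-]$, are at least some $\rho>0$. By (C.1), each requirement of type 2 or 4 has conditional probability at least $1-\nu N^{-\rho+o(1)}$, which tends to one.

Lemma 2.2(b) applies to requirement 1. Indeed, the target $w_0$ is stable when $i=0$, and the starting state lies in $K_i$ and is stable when $i\ge1$. The exponent of this requirement is at most $r_{t_i^-}(z_i,w_i)$.

The same lemma applies to requirement 3, because the target is stable when $i<m$ and the starting state is stable when $i=m$. Therefore
$$\limsup_{N\to\infty}\frac{-\ln\mathrm P(Y_\nu=y)}{\ln N}\le\sum_{i=0}^m\Bigl(r_{t_i^-}(z_i,w_i)+\max_{u\in C_i}r_{t_i^+}(u,z_{i+1})\Bigr).$$

Let $\eta\to0$. Since $r_{t_i}(u,w_i)=0$ on $C_i$, the limit of the $i$th term is at most
$$r_{t_i}(z_i,w_i)+r_{t_i}(w_i,z_{i+1})=r_{t_i}(z_i,z_{i+1}).$$
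The equality holds because $w_i$ is stable and is one of $z_i,z_{i+1}$. Taking the infimum over tracks and using (2.3) proves (2.4). ∎

## Appendix D. Proofs of Proposition 2.4 and Lemma 3.1

*Proof of Proposition 2.4.* Only forests of finite cost matter, and they do not depend on $t$. Differences of their costs are piecewise analytic and so have piecewise constant sign. This gives (A1).

For two such forests with $|\varphi|<|\varphi'|$, consider
$$f(t)=\frac{V_t(\varphi)-V_t(\varphi')}{|\varphi'|-|\varphi|}.$$
For the rate function $cV_t$, the two forests tie exactly when $f(t)=1/c$, and $\varphi$ is strictly cheaper exactly when $f(t)<1/c$.

Divide $[0,1]$ into finitely many intervals so that, in the interior of each, every such $f$ is constant or strictly monotone, and any two of them are identical or nowhere equal. Exclude the finitely many $c$ for which $1/c$ is the value of some $f$ at an endpoint of one of these intervals.

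For any other $c$, the equations $f(t)=1/c$ have finitely many solutions, all interior to the intervals. Every critical time $\tau$ is such a solution. The functions that equal $1/c$ at $\tau$ coincide near $\tau$ and are strictly monotone, so they are all below $1/c$ on the same side of $\tau$. On that side, among the forests optimal at $\tau$, one with fewer roots is always strictly cheaper. Forests that are not optimal at $\tau$ remain nonoptimal nearby. This is (A4). ∎

*Proof of Lemma 3.1.* Add a vertex $\dagger$, joined to each $z\in E$ by an edge of weight $F(z)+1$. Attaching the roots to $\dagger$ identifies forests with spanning trees of the enlarged graph. The tree associated with $\varphi$ has weight
$$V(\varphi)+|\varphi|+\sum_{z\in E}F(z).$$
Optimal forests are therefore the minimum spanning trees.

(a) An edge belongs to some minimum spanning tree if and only if its endpoints are not joined by a path of strictly lighter edges. Applied to $\{y,\dagger\}$, this is the stated criterion.

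(b) Consider a tree in which the root of $x$ is $y\ne x$. Its path from $x$ to $\dagger$ contains an edge of weight at least $\max\{F(y)+1,H(x,y)\}$. Replacing this edge by $\{x,\dagger\}$ gives a spanning tree, whose weight is at least the minimum. The inequality follows.

(c) Part (b) shows that the left side is at least the right side. For the converse, fix $y\in B$ and an optimal forest. By (b), every state of $G$ has its root in $G$.

If the root of $y$ is some $g\in G$, replace $\{g,\dagger\}$ by $\{y,\dagger\}$. This gives $r(g,y)\le F(y)\le\kappa(y)$.

Otherwise, take a path from $G$ to $y$ whose weights are at most $H(G,y)$. One of its edges joins a component rooted at some $g\in G$ to a component rooted at some $y'\notin G$. The state $y'$ is stable, so $y'\in B$. Replacing $\{g,\dagger\}$ by this edge gives $r(g,y')\le H(G,y)-1\le\kappa(y)$. ∎

## References

[1] R. Azencott, *Sequential simulated annealing: Speed of convergence and acceleration techniques*, in Simulated Annealing: Parallelization Techniques, Wiley, New York, 1992, pp. 1–10.

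[2] O. Catoni, *Rough large deviation estimates for simulated annealing: Application to exponential schedules*, Ann. Probab., 20 (1992), pp. 1109–1146.

[3] O. Catoni, *The energy transformation method for the Metropolis algorithm compared with simulated annealing*, Probab. Theory Related Fields, 110 (1998), pp. 69–89.

[4] O. Catoni, *Simulated annealing algorithms and Markov chains with rare transitions*, in Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, 1999, pp. 69–119.

[5] P. Chebotarev and R. Agaev, *Forest matrices around the Laplacian matrix*, Linear Algebra Appl., 356 (2002), pp. 253–274.

[6] C. Cot and O. Catoni, *Piecewise constant triangular cooling schedules for generalized simulated annealing algorithms*, Ann. Appl. Probab., 8 (1998), pp. 375–396.

[7] M. I. Freidlin, *Quasi-deterministic approximation, metastability and stochastic resonance*, Phys. D, 137 (2000), pp. 333–352.

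[8] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, New York, 1984.

[9] A. Frigerio and G. Grillo, *Simulated annealing with time-dependent energy function*, Math. Z., 213 (1993), pp. 97–116.

[10] Y. He, T. Jiang, Z. Lei, S. Wang, and C. Zhang, *Understanding simulated annealing: From weak Poincaré inequalities to a discrete optimal transport framework*, preprint, arXiv:2605.05877, 2026.

[11] S. Herrmann, P. Imkeller, and D. Peithmann, *Transition times and stochastic resonance for multidimensional diffusions with time periodic drift: A large deviations approach*, Ann. Appl. Probab., 16 (2006), pp. 1851–1892.

[12] M. Löwe, *Simulated annealing with time-dependent energy function via Sobolev inequalities*, Stochastic Process. Appl., 63 (1996), pp. 221–233.

[13] H. B. Mann, *A proof of the fundamental theorem on the density of sums of sets of positive integers*, Ann. of Math. (2), 43 (1942), pp. 523–527.

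[14] M. C. Robini, A. Lachal, and I. E. Magnin, *A stochastic continuation approach to piecewise constant reconstruction*, IEEE Trans. Image Process., 16 (2007), pp. 2576–2589.

[15] M. C. Robini and I. E. Magnin, *Optimization by stochastic continuation*, SIAM J. Imaging Sci., 3 (2010), pp. 1096–1121.

[16] M. C. Robini and P.-J. Reissman, *From simulated annealing to stochastic continuation: A new trend in combinatorial optimization*, J. Global Optim., 56 (2013), pp. 185–215.

[17] A. Trouvé, *Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms*, Ann. Inst. H. Poincaré Probab. Statist., 32 (1996), pp. 299–348.

[18] J. N. Tsitsiklis, *Markov chains with rare transitions and simulated annealing*, Math. Oper. Res., 14 (1989), pp. 70–90.

[19] P. Turán, *On a New Method of Analysis and Its Applications*, Wiley, New York, 1984.
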